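# Sharp Exponential Thresholds on Gossip Rounds for Avoiding Spurious Critical Points in Decentralized Subgradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single agent, a random initial point and a random step-size scale keep stochastic subgradient descent from converging to spurious (non-Clarke) critical points. We determine how much communication this requires in decentralized training with semialgebraic losses, when the $k$-th local step is followed by $t_k$ gossip rounds on a connected, non-complete graph. The answer is exponential in $k$. The critical base is $\beta=2$ for slowly varying staircase step-sizes. It is the golden ratio for power-law step-sizes with a rational exponent and a large, randomly shifted offset. For every $1<b<\beta$, we construct one Lipschitz coercive problem on which every schedule $t_k=O(b^k)$ leads to non-critical limits from an open set of initial points. Over a class of problems of bounded complexity, the worst-case failure probability of such a schedule equals one. Conversely, if $t_k\ge C\beta^k$, the probability that a run stays in a given cube and has a non-critical cluster point is exponentially small in $C$, uniformly over every such class.

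## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1d\sum_{i=1}^d f_i(x),\qquad f_i:=\frac1{|\mathcal S_i|}\sum_{l\in\mathcal S_i}F_{i,l},\tag{DOP}$$

shared by $d$ agents on a connected undirected graph. Agent $i$ holds the locally Lipschitz losses $F_{i,l}$, and evaluates them through conservative fields $D_{i,l}$, such as their Clarke subdifferentials. Subgradient methods for (DOP) are attracted to the zeros of

$$D_f:=\operatorname{conv}\Big(\frac1d\sum_i\frac1{|\mathcal S_i|}\sum_l D_{i,l}\Big).$$

A zero of $D_f$ at which $0\notin\partial f$ is called *spurious*. We ask how much the agents must communicate for random initialization to exclude such limits.

### 1.1 Existing works on decentralized nonsmooth optimization

Decentralized stochastic subgradient descent (DSGD) goes back to [13], and was analyzed for Clarke regular losses in [15]. Zhang, Xiao and Liu [18] removed the regularity assumption. For definable losses and a coercive objective, they prove that DSGD and several of its variants approach the zeros of $D_f$. Their Theorem 4.5 states further that DSGD avoids spurious points for almost every initial point and almost every small step-size scale. That statement is our starting point.

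Repeated gossip is a standard way to bring a decentralized method close to its centralized counterpart. It underlies NEAR-DGD [3], which has second-order guarantees for smooth nonconvex losses [12]. For nonsmooth losses, the methods of [14, 8, 17] find Goldstein stationary points with polynomial communication. They rely on randomized smoothing, which perturbs the query points at every iteration.

### 1.2 Existing works on avoiding spurious critical points

For one agent, Bianchi, Hachem and Schechtman [4] and Bolte and Pauwels [6] show that almost every initial point and step-size scale produce iterates that never hit the nonsmooth set. Their arguments pull null sets back through the iteration map; see also [9]. These results are qualitative. In a network the agents evaluate their losses at different points, so we need to know *how far* the iterates stay from the nonsmooth set. We know of no earlier sharp estimate of this distance, or of the number of gossip rounds that it forces.

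### 1.3 DSGD with multiple gossip rounds

Let $X_k=[x_{1,k},\dots,x_{d,k}]$, let $\bar x_k$ be the mean of its columns, and let $G_k$ collect the local mini-batch subgradients. The update in [18] is $X_{k+1}=X_kW-\eta_kG_k$, where $W$ is the mixing matrix. For this update, avoidance fails even with exact averaging.

**Example 1.1.** Take $d=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $\eta_k=c/\sqrt{k+1}$ with $0<c\le\frac14$, and

$$f_1(x)=\tfrac12x^2-|x|,\qquad f_2(x)=\tfrac12x^2+|x|+2x,\qquad f(x)=\tfrac12x^2+x.$$

Put $\Delta_k=(x_{1,k}-x_{2,k})/2$. A common initial point $x_0>0$ gives $\bar x_1=(1-c)x_0-c$ and $\Delta_1=2c$. As long as $|\bar x_k|<\Delta_k$, we have

$$\bar x_{k+1}=(1-\eta_k)\bar x_k,\qquad \Delta_{k+1}=\eta_k(1-\Delta_k)\in[\eta_k/2,\eta_k].$$

Since $\prod_{j\le k}(1-\eta_j)=o(\eta_k)$, the inequality $|\bar x_k|<\Delta_k$ persists for all $x_0$ in an open interval around $c/(1-c)$. Both agents then converge to $0$, although $f'(0)=1$. Hence [18, Theorem 4.5] does not hold as stated. Convergence to zeros of $D_f$ is not contradicted.

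The natural repair is to gossip after the local step, and to do so increasingly often, as in NEAR-DGD:

$$X_0=x_0\mathbf 1^\top,\qquad X_{k+1}=(X_k-\eta_kG_k)\,W^{t_k}.\tag{M-DSGD}$$

Here $\{t_k\}$ is a prescribed sequence of positive integers, which we call the *schedule*.

### 1.4 Contributions

We consider semialgebraic losses and the two step-size rules of Assumption 3.1. Let $\beta=2$ for the staircase rule, and $\beta=(1+\sqrt5)/2$ for the power-law rule with random offset.

- **An exponential lower bound.** On every connected non-complete graph and for every $1<b<\beta$, one problem defeats all schedules $t_k=O(b^k)$, each from an open set of initial points. This holds for arbitrarily small step-sizes (Theorem 3.3). Thus no polynomial or subexponential schedule restores avoidance in (M-DSGD).
- **A matching upper bound.** Of order $\beta^k\log(1/\varepsilon)$ rounds reduce to $\varepsilon$ the probability that a run stays in a given cube and has a non-critical cluster point (Theorem 3.4). For one agent, this gives a quantitative form of the avoidance results in [4, 6].
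- **A sharp threshold.** In the worst case over problems of bounded complexity, a large constant $C$ makes $t_k=\lceil Cb^k\rceil$ reliable if and only if $b\ge\beta$ (Corollary 3.5).

The mechanism is that subgradient descent on a fixed loss can measure its own step-size. It can then use the measurement to approach a kink superlinearly, faster than the agents approach each other. The error recurrences, and the two constants, resemble those of root-finding iterations with memory [16].

### 1.5 Organization

Section 2 collects the tools. Section 3 states the results and proves the lower bound. Section 4 proves the upper bound and the threshold, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B(x,r)$ for a closed ball, $\sigma_{\min}$ for the smallest singular value, and $\operatorname{vol}$ for Lebesgue measure. We set $z_+=\max\{z,0\}$ and $z_-=(-z)_+$.

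### 2.2 Mixing matrix

As in [18], $W$ is symmetric and doubly stochastic, and $W(i,j)=0$ exactly when $i\ne j$ are not adjacent. Then

$$\lambda_2:=\|W-\tfrac1d\mathbf 1\mathbf 1^\top\|<1.$$

If the graph is not complete, two non-adjacent vertices give a positive definite diagonal $2\times2$ principal submatrix of $W$. By interlacing, $W$ then has an eigenvalue $\lambda\in(0,1)$.

### 2.3 Nonsmooth analysis and stochastic subgradient methods

The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. A matrix $X$ is *Clarke-critical* for (DOP) if $X=x\mathbf 1^\top$ with $0\in\partial f(x)$. The only property of conservative fields that we use is that $D_{i,l}=\{\nabla F_{i,l}\}$ almost everywhere [7, Theorem 1].

The next lemma combines [2, Propositions 1.3, 1.4 and 3.27, Remark 1.5, Theorem 3.6] with the descent and Sard properties in [10, Section 5].

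**Lemma 2.1.** Let $f$ be locally Lipschitz and semialgebraic. Let $\eta_k>0$ be deterministic, with $\sum\eta_k=\infty$ and $\eta_k\log k\to0$. Let $\{\zeta_k\}$ be a uniformly bounded martingale difference sequence. Then, almost surely, every bounded sequence satisfying

$$x_{k+1}\in x_k-\eta_k\big(\partial f(x_k)+\zeta_{k+1}+r_k\big),\qquad r_k\to0,$$

has only Clarke-critical cluster points.

### 2.4 Semialgebraic sets

A set has *complexity* at most $\Gamma$ if it is a Boolean combination of at most $\Gamma$ polynomial inequalities of degree at most $\Gamma$. The coefficients are unrestricted. The complexity of a mapping is that of its graph. We use three standard facts [5, 1].

- **(F1)** A fixed first-order formula, applied to sets of bounded complexity and to arbitrary real parameters, defines a set of bounded complexity.
- **(F2)** A semialgebraic function is $C^3$ outside a closed null set, and the closure of a semialgebraic null set is null.
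- **(F3)** A Boolean combination of $N$ inequalities of degree at most $\Gamma$ in $\mathbb R^\nu$ has at most $5^N(2\Gamma)^\nu$ connected components.

The following counting argument is of Vitushkin type; compare [11].

**Lemma 2.2.** Cut a closed cube $Q\subset\mathbb R^\nu$ into $m^\nu$ equal closed cubes. Let $E\subseteq Q$, and suppose that $E$ and $Q\setminus E$ each meet every affine subspace in at most $N$ connected components. Then at most $C_\nu Nm^{\nu-1}$ small cubes meet both sets, where $C_\nu$ depends only on $\nu$.

*Proof.* Call a face of a small cube *mixed* if it meets both sets. Every mixed cube has a minimal mixed face, of dimension at least one. A grid line meets the two sets in at most $2N$ intervals, so it carries at most $4N$ mixed edges.

Consider a minimal mixed face of dimension at least two. Each of its facets lies in one of the two sets, and non-opposite facets intersect. Hence its whole relative boundary lies in one set. Its relative interior therefore contains a component of the intersection of the other set with its affine hull.

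So every grid subspace carries at most $4N$ minimal mixed faces. There are at most $2^\nu(m+1)^{\nu-1}$ grid subspaces of positive dimension, and each face belongs to at most $2^\nu$ cubes. ∎

## 3 An Exponential Lower Bound on the Number of Gossip Rounds

### 3.1 Basic assumptions and main results

**Assumption 3.1.** Fix $\alpha\in(0,1]$. The step-sizes depend on parameters $(c,s)\in[1,2]\times[0,1]$ in one of two ways.

- **(S) Staircase.** Here $\eta_k=\alpha c\hat\eta_k$, where $0<\hat\eta_0\le1$, $\sum\hat\eta_k=\infty$, $\hat\eta_k\log k\to0$, and $0.999\le\hat\eta_{k+1}/\hat\eta_k\le1$. An index $k$ with $\hat\eta_k<\hat\eta_{k-1}$ is called a *drop*. The gaps between consecutive drops tend to infinity. We set $\iota=0$ and $\beta=2$.
- **(P) Power law.** Here $\eta_k=\alpha c\,(k+k_0+s)^{-p}$, where $p\in(0,1]$ is rational and $k_0\ge1000$. No index is called a drop. We set $\iota=1$ and $\beta=(1+\sqrt5)/2$.

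For instance, $\hat\eta_k=1/\lceil\sqrt{k+10^6}\rceil$ satisfies (S). In both cases $\beta=1+\beta^{-\iota}$.

**Definition 3.2.** A problem belongs to $\mathcal P(\Gamma)$ if:

1. $n$, $d$ and all $|\mathcal S_i|$ are at most $\Gamma$;
2. all $F_{i,l}$ and $D_{i,l}$ are semialgebraic of complexity at most $\Gamma$;
3. all $D_{i,l}$ are bounded in norm by $\Gamma$ on $[-\Gamma-1,\Gamma+1]^n$.

A *random run* draws $\xi=(c,s,x_0)$ uniformly from $Q:=[1,2]\times[0,1]^{n+1}$. Its mini-batches are uniform random subsets of fixed sizes, independent across iterations and independent of $\xi$. The run *fails* if all $x_{i,k}$ stay in $\mathcal C:=[-\Gamma,\Gamma]^n$ and some cluster point of $\{X_k\}$ is not Clarke-critical.

Our main result is the lower bound. In it, each agent has a single loss and uses its Clarke subdifferential.

**Theorem 3.3.** Suppose Assumption 3.1 holds, the graph is not complete, and $1<b<\beta$. There exist $n$ and globally Lipschitz semialgebraic functions $f_1,\dots,f_d$ on $\mathbb R^n\times\mathbb R$, depending only on $W$, $b$, the case (S) or (P), and $p$, with the following properties.

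1. The average $f$ is coercive, and $\operatorname{dist}(0,\partial f(0,\gamma))\ge1$ for every $\gamma\in(0,1)$.
2. For every $\alpha$ there is a nonempty open set $U\subset\mathbb R^n$, and for every schedule $t_k=O(b^k)$ there is $\gamma^*\in(0,1)$, such that the following holds. For all $(c,s)$ and all initial points $(x_0,\gamma)\in U\times(0,\gamma^*)$, every agent in (M-DSGD) converges to $(0,\gamma)$.
3. Along these runs, $f_i$ is continuously differentiable near every iterate of agent $i$.

The base $\beta$ is optimal in the following sense. Let $\Sigma$ be the complement of the largest open set on which every $F_{i,l}$ is $C^3$ and $D_{i,l}=\{\nabla F_{i,l}\}$.

**Theorem 3.4.** Suppose Assumption 3.1 holds. There is a constant $K_\Gamma$, depending only on $\Gamma$ and, in case (P), on $p$ and $k_0$, with the following property. Let the problem belong to $\mathcal P(\Gamma)$, let $0<\varepsilon\le\frac12$, and assume

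$$\lambda_2^{t_k}\le\varepsilon^{K_\Gamma\beta^k}\quad\text{for all }k\ge0.$$

Then, outside an event of probability at most $\varepsilon$, a random run that stays in $\mathcal C$ has only Clarke-critical cluster points and satisfies

$$\operatorname{dist}(\bar x_k,\Sigma)\ge\varepsilon^{K_\Gamma\beta^k}\quad\text{for all }k\ge0.$$

**Corollary 3.5.** Fix a connected non-complete graph, its mixing matrix, and a step-size rule satisfying Assumption 3.1. Let $\operatorname{Fail}_\Gamma(C,b)$ be the supremum over $\mathcal P(\Gamma)$ of the failure probability under $t_k=\lceil Cb^k\rceil$.

1. If $1<b<\beta$, there is $\Gamma$ such that $\operatorname{Fail}_\Gamma(C,b)=1$ for every $C>0$.
2. If $b\ge\beta$, then for every $\Gamma$ we have $\operatorname{Fail}_\Gamma(C,b)\le\lambda_2^{C/K_\Gamma}$ for all sufficiently large $C$.

### 3.2 Construction of the losses

**A step-size predictor.** In case (S), set $\theta=10^{-3}$ and $\pi(u,v)=u$. In case (P), set $\theta=10^{-3}p$ and

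$$\pi(u,v)=\big(2u^{-1/p}-v^{-1/p}\big)^{-p}.$$

In both cases $1-\theta\le\eta_{k+1}/\eta_k\le1$, and

$$\eta_k=\pi(\eta_{k-1},\eta_{k-2})\quad\text{whenever $k\ge2$ is not a drop.}\tag{3.1}$$

In case (P) this holds because $\eta_k^{-1/p}$ is affine in $k$.

Consider the convex cone $\mathcal V=\{u,v>0:\ |\log(u/v)|\le25\theta\}$. On it, $\pi$ is positive, smooth, semialgebraic and homogeneous of degree one, and

$$\pi(u,u)=u,\qquad |\partial_u\pi|+|\partial_v\pi|\le4.\tag{3.2}$$

Indeed, in case (P) the partial derivatives are $2(2-\rho)^{-1-p}$ and $-(\rho/(2-\rho))^{1+p}$, where $\rho=(u/v)^{1/p}\le e^{0.025}$.

**Registers.** Choose $b<b_2<b_1<\beta$. Since $\sum_{j\ge1+\iota}b_1^{-j}>1$, we can fix $q\ge3$ with

$$\sum_{j=1+\iota}^q b_1^{-j}\ge1.\tag{3.3}$$

Let $y$ have coordinates $u_j,v_j$, with indices taken modulo $q+2$. In *phase* $j$, the coordinates $u_{j-1},v_{j-1},v_{j-2}$ are *live*, and all others are *idle*. Let $a_j$ be the indicator vector of the live coordinates, and let $P_j$ be the projection onto the idle ones. Define the closed convex cones

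$$\mathcal K_j=\bigcup_{\rho\ge0}\rho\,\mathbb B(a_j,12\theta),\qquad \mathcal K_*=-\mathcal K_1.$$

Any two of them meet only at $0$. To see this, note that the index and the sign of the $u$-coordinate of largest modulus identify the cone.

Set $g(0)=h(0)=0$. At nonzero points of the cones, put

$$\begin{aligned}
h(y)&=\pi(u_{j-1},v_{j-2}),& g(y)&=u_{j-1}+v_{j-2}-u_j-v_j+\frac{\|P_jy\|^2}{2h(y)}&&\text{on }\mathcal K_j,\\
h(y)&=-u_0,& g(y)&=-\langle a_1,y\rangle&&\text{on }\mathcal K_*.
\end{aligned}$$

The arguments of $\pi$ lie in $\mathcal V$. Both functions are homogeneous of degree one, and are positive and smooth away from $0$. Hence they are Lipschitz on each cone. Distinct cones are separated by a positive angle, so both functions are $L$-Lipschitz on the union $\mathcal K$ of the cones, for some $L$.

Extend $g$ to the whole space by $\inf_{y'\in\mathcal K}\{g(y')+L\|y-y'\|\}$, and extend $h$ in the same way. The extensions are Lipschitz and semialgebraic, and are bounded below by a positive multiple of $\|y\|$.

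**The local losses.** Let $w\ne0$ be a row vector with $wW=\lambda w$, where $\lambda\in(0,1)$. Scale it so that $\|w\|_\infty\le\theta/4$. Its entries sum to zero, so we can label the agents so that $w_1>0>w_2$.

Consider the Huber function

$$\Psi(z,h)=\max_{|\sigma|\le1}\big(\sigma z-h\sigma^2/2\big).$$

It is globally Lipschitz, and $1$-Lipschitz in $z$. It is at least $(|z|-h/2)_+$, and equals $z^2/(2h)$ when $|z|<h$. With $x=(y,z)$, define

$$f_i(y,z,\gamma)=g(y)+\Psi(z,h(y))-w_iz+(|\gamma|-1)_++\chi_i.\tag{3.4}$$

The *hidden terms* $\chi_i$ are defined through $r=(\min\{\gamma,1\}-h(y))_+$ by

$$\chi_1=-2d\min\{z_-,r\},\qquad\chi_2=2d\min\{z_+,r\},\qquad\chi_i=0\quad(i\ge3).$$

The functions $f_i$ are Lipschitz and semialgebraic. Since $\sum w_i=0$ and the hidden terms are bounded, $f$ is coercive. Near $(0,0,\gamma)$ with $0<\gamma<1$, we have

$$f=g(y)+\Psi(z,h(y))+2z.\tag{3.5}$$

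Every Clarke subgradient there has $z$-component at least $1$. This proves part 1 of Theorem 3.3.

### 3.3 Superlinear estimation of the step-size

We first analyze the *reference run*, which is (M-DSGD) in the variables $(y,z)$ with the hidden terms deleted. Let $\underline\eta$ be the minimum of $\eta_0$ over $(c,s)$. The run starts in the nonempty open set

$$U=\big\{(y,z):\ y\in\operatorname{int}\mathcal K_*,\ \ \theta\underline\eta/4<\|y\|<\theta\underline\eta/2,\ \ |z|<\theta h(y)/4\big\}.$$

Set $\eta_{-1}=\eta_0$. The first lemma shows that the live registers store the last two step-sizes.

**Lemma 3.6.** For every schedule and every time $k\ge1$, each agent's state in the reference run satisfies

$$\begin{gathered}
|u_{k-1}-\eta_{k-1}|,\ |v_{k-1}-\eta_{k-1}|\le\theta\eta_{k-1},\qquad |v_{k-2}-\eta_{k-2}|\le\theta\eta_{k-2},\\
\|P_ky\|\le8\theta\eta_k,\qquad |z|\le\theta\eta_k.
\end{gathered}\tag{3.6}$$

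Moreover, $y\in\operatorname{int}\mathcal K_k$ and $|h(y)-\eta_k|\le16\theta\eta_k$.

*Proof.* The conditions (3.6) are convex, so gossip preserves them. It suffices to check them for the result $(\tilde y,\tilde z)$ of each local step.

At time $0$ we have $\tilde y=y+\eta_0a_1+\eta_0\frac{z^2}{2h^2}\nabla h$, so $\|\tilde y-\eta_0a_1\|\le\theta\eta_0$. Since $h\le\eta_0$, we also have

$$|\tilde z|\le\eta_0|z|/h+\eta_0|w_i|\le\theta\eta_0/2.$$

This gives (3.6) for $k=1$.

Assume (3.6) at time $k$, and write $\eta=\eta_k$. Since $(1+\theta)(1-\theta)^{-2}\le1+4\theta$, each live coordinate is within $4\theta\eta$ of $\eta$. Therefore

$$\|y-\eta a_k\|\le\sqrt{112}\,\theta\eta<12\theta\eta,$$

and $y\in\operatorname{int}\mathcal K_k$. By (3.2), $|h-\eta|\le16\theta\eta$. In particular $|z|<h$, and $\epsilon:=1-\eta/h$ satisfies $|\epsilon|\le17\theta$.

Differentiating (3.4) without the hidden term gives the local step:

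$$\begin{gathered}
\tilde u_k=\epsilon u_k+\eta,\qquad\tilde v_k=\epsilon v_k+\eta,\qquad \tilde v_{k-1}=v_{k-1},\qquad\tilde z=\epsilon z+\eta w_i,\\
(\tilde u_{k-1},\tilde v_{k-2})=(u_{k-1}-\eta,\ v_{k-2}-\eta)+\eta\,\frac{\|P_ky\|^2+z^2}{2h^2}\,\nabla\pi.
\end{gathered}\tag{3.7}$$

Every remaining coordinate is multiplied by $\epsilon$.

It follows that $\tilde u_k$ and $\tilde v_k$ are within $136\theta^2\eta\le\theta\eta$ of $\eta$, and that $|\tilde z|\le(17\theta^2+\theta/4)\eta\le\theta\eta_{k+1}$. The last term in (3.7) has norm at most $140\theta^2\eta$. Hence

$$\|P_{k+1}\tilde y\|\le(4\sqrt2\,\theta+140\theta^2+136\theta^2)\eta\le6\theta\eta\le8\theta\eta_{k+1}.$$

This completes the induction. ∎

Define the relative error of the agents' step-size estimates by

$$\delta_k=\max_i\big|1-\eta_k/h(y_{i,k})\big|.$$

By (3.7), a good estimate nearly erases the idle registers. A nearly erased register then records a later step-size very accurately. The next lemma quantifies this feedback.

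**Lemma 3.7.** There is $k_1$, independent of $(c,s)$, of the initial point in $U$ and of the schedule, such that $\delta_k\le\exp(-b_2^k)$ for every $k\ge k_1$ that is not a drop.

*Proof.* Let $e_k$ be the largest of $|u_k/\eta_k-1|$ and $|v_k/\eta_k-1|$ over all agents at time $k+1$.

For $k\ge q$, the coordinates $u_k,v_k$ are idle at the times $k-q+1,\dots,k$. At the first of these times their moduli are at most $8\theta\eta_{k-q+1}\le8\theta\,2^q\eta_k$. Gossip does not increase a maximum over agents. So (3.7) yields

$$e_k\le8\theta\prod_{j=k-q+1}^k(2\delta_j),\qquad\text{and in particular}\quad e_k\le\delta_k.\tag{3.8}$$

Let $k\ge q+2$ not be a drop. The local step at time $k-1$ does not change $v_{k-2}$. Hence (3.1), (3.2) and Lemma 3.6 give

$$\delta_k\le5\max\{e_{k-1},e_{k-1-\iota}\}.$$

Put $\ell_k=-\log(2\delta_k)\in[1,\infty]$. Since $80\theta\le1$, the bound (3.8) implies

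$$\ell_k\ge\sum_{j=1+\iota}^q\ell_{k-j}.\tag{3.9}$$

In case (P) there are no drops. Then (3.3) and induction give $\ell_k\ge b_1^{k-q-1}$, which proves the claim.

In case (S), let $\mu_k=\min_{k-q\le j<k}\ell_jb_1^{-j}$, which is at least $b_1^{-k}$. Start at a fixed time $k\ge q+2$ after which each drop is followed by at least $q$ indices that are not drops. From then on there are two possibilities.

- If $k$ is not a drop, then (3.3) and (3.9) give $\ell_k\ge\mu_kb_1^k$. Hence $\mu_{k+1}\ge\mu_k$.
- If $k$ is a drop, then (3.9) gives $\ell_{k+q}\ge\dots\ge\ell_{k+1}\ge\ell_{k-1}\ge\mu_kb_1^{k-1}$. Hence $\ell_jb_1^{-j}\ge b_1^{-q-1}\mu_k$ for $k<j\le k+q$, and so $\mu_{k+q+1}\ge b_1^{-q-1}\mu_k$.

Each drop thus costs a fixed factor, and there are $o(k)$ drops up to time $k$. Therefore $\ell_k\ge b_1^{k-o(k)}$ at the indices that are not drops, with an $o(k)$ term that does not depend on the run. Since $b_2<b_1$, the claim follows. ∎

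### 3.4 Convergence to spurious critical points

*Proof of Theorem 3.3, parts 2 and 3.* Let $Z_k=(z_{1,k},\dots,z_{d,k})$ in the reference run. If $k\ge1$ is not a drop, then (3.6), (3.7) and $wW=\lambda w$ give

$$\|Z_{k+1}-\eta_k\lambda^{t_k}w\|_\infty\le\eta_k\delta_k.\tag{3.10}$$

Now let $k$ be a large drop. Then we are in case (S), $k-1$ is not a drop, and $h=u_{k-1}$. Put $\rho=\eta_k/\eta_{k-1}\in[1-\theta,1]$. By (3.8), each agent's factor $\epsilon$ differs from $1-\rho$ by at most $2e_{k-1}\le2\delta_{k-1}$. Inserting (3.10) at time $k-1$ into (3.7), we obtain

$$\|Z_{k+1}-\eta_k'\lambda^{t_k}w\|_\infty\le(2\theta\eta_k+\theta\eta_{k-1})\delta_{k-1}\le\eta_k\delta_{k-1},$$

where $\eta_k'=\eta_k+(1-\rho)\eta_{k-1}\lambda^{t_{k-1}}\ge\eta_k$.

By Lemma 3.7, the error in both cases is at most $\eta_k\exp(-b_2^{k-1})$ for large $k$. On the other hand, $\lambda^{t_k}\ge\exp(-O(b^k))$, and $b<b_2$. So there is $k_2$, independent of $(c,s)$ and of the initial point in $U$, such that

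$$z_{1,k}>0>z_{2,k}\qquad\text{for all }k\ge k_2.\tag{3.11}$$

By the definition of $U$ and Lemma 3.6, the values $h(y_{i,k})$ with $k<k_2$ have a uniform positive lower bound. Choose $\gamma^*\in(0,1)$ below this bound, and let $0<\gamma<\gamma^*$.

For $k<k_2$, the function $r$ vanishes near each agent's reference iterate, and so does $\chi_i$. For $k\ge k_2$, the signs (3.11) show that $\chi_i$ vanishes near the reference iterate of agent $i$. Hence $f_i$ is continuously differentiable near each of these points, with zero derivative in $\gamma$.

By induction, the true run equals the reference run, with $\gamma$ constant. By (3.6), every agent converges to $(0,0,\gamma)$. ∎

**Remark 3.8.** The problem has $2q+6$ variables. The values $q=3$ and $b_1=1.32$ satisfy (3.3) in both cases. Twelve variables therefore suffice against all schedules $t_k=O(1.3^k)$.

## 4 A Matching Upper Bound

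Fix a problem in $\mathcal P(\Gamma)$. In this section, $K$ denotes constants that depend only on $\Gamma$ and, in case (P), on $p$ and $k_0$. Their values may change from line to line.

### 4.1 Regular points

By (F1), (F2) and [7, Theorem 1], $\Sigma$ is a closed null set of complexity at most $K$. For $\Lambda\ge1$, let $\mathcal R_\Lambda$ be the set of points $x\in\mathcal C$ with two properties:

- the ball $\mathbb B(x,1/\Lambda)$ misses $\Sigma$;
- on this ball, all second and third partial derivatives of all $F_{i,l}$ are bounded in modulus by $\Lambda$.

By (F1), the complexity of $\mathcal R_\Lambda$ is at most $K$, uniformly in $\Lambda$.

**Lemma 4.1.** We have $\operatorname{vol}(\mathcal C\setminus\mathcal R_\Lambda)\le K\Lambda^{-1/2}$.

*Proof.* Let $\mathcal C^+=[-\Gamma-1,\Gamma+1]^n$, and let $\varphi$ be a first or second partial derivative of some $F_{i,l}$. Consider a line parallel to the $j$-th axis and a value $\tau$. The solutions of $\varphi=\tau$ on this line that lie outside $\Sigma$ and have $\partial_j\varphi\ne0$ are isolated. By (F1) and (F3), there are at most $K$ of them. A change of variables on each line gives, for every $R>0$,

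$$\int_{(\mathcal C^+\setminus\Sigma)\cap\{|\varphi|\le R\}}|\partial_j\varphi|\le KR.$$

Apply this to first derivatives with $R=\Gamma$. It shows that the second derivatives are bounded by $\Lambda^{1/2}$ outside a set of volume at most $K\Lambda^{-1/2}$. Then apply it to second derivatives with $R=\Lambda^{1/2}$. It shows that the third derivatives are bounded by $\Lambda$ outside a further set of volume at most $K\Lambda^{-1/2}$.

Let $B\subseteq\mathcal C^+$ consist of the points that lie in $\Sigma$, or at which a second or third partial derivative exceeds $\Lambda$ in modulus. Then $B$ has complexity at most $K$ and volume at most $K\Lambda^{-1/2}$.

Cut $\mathcal C^+$ into $\lceil\Lambda\rceil^n$ equal cubes, whose sides are at least $1/\Lambda$. By Lemma 2.2, the cubes that meet $B$ have total volume at most $\operatorname{vol}(B)+K/\Lambda$. These cubes and their neighbors cover $\mathcal C\setminus\mathcal R_\Lambda$. ∎

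### 4.2 Sensitivity of the iterates

Fix the whole sequence of mini-batches. Let $F_i^k$ be the mini-batch loss of agent $i$ at time $k$, and let $F^k=\frac1d\sum_iF_i^k$.

We work with the *formal run*, in which an agent uses the gradient outside $\Sigma$ and the zero vector on $\Sigma$. Its iterates are functions of $\xi=(c,s,x_0)$. Put

$$\Phi_k(\xi)=(c,s,\bar x_k),$$

and let $J_k$ be the Jacobian of $\Phi_k$ wherever it exists.

Let $M$ be a parameter that is sufficiently large compared with the constants $K$, none of which depends on $M$. Define $A_{-1}=A_0=1$ and

$$\sigma_k=\frac{M^{-(k+1)}}{A_{k-\iota}},\qquad A_{k+1}=\frac{MA_k}{\sigma_k}=M^{k+2}A_kA_{k-\iota},\qquad\Lambda_k=M^{10(n+2)\beta^k}.$$

Since $\beta^{k+1}=\beta^k+\beta^{k-\iota}$, induction gives $\log_MA_k\le5\beta^k-k-4$ for $k\ge-\iota$. Consequently,

$$\sigma_k^{-1}\le A_{k+1}\le\Lambda_k^{1/3},\qquad A_k^{n+2}\Lambda_k^{-1/2}\le M^{-(k+1)},\qquad\Lambda_k^{1.6}\le\Lambda_{k+1}\le\Lambda_k^2.\tag{4.1}$$

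Until the end of Section 4.3, we assume that

$$\lambda_2^{t_k}\le\Lambda_k^{-14}\quad\text{for all }k\ge0.\tag{4.2}$$

Define decreasing sets of good parameters by $\Omega_0=Q$ and

$$\Omega_{k+1}=\big\{\xi\in\Omega_k:\ \bar x_k\in\mathcal R_{\Lambda_k},\ \ \sigma_{\min}\big(I-\eta_k\nabla^2F^k(\bar x_k)\big)\ge\sigma_k\big\}.$$

**Lemma 4.2.** Let $\xi\in\Omega_k$. Then the formal and true runs agree up to time $k$, the map $X_k$ is $C^1$ near $\xi$, and

$$\|x_{i,k}-\bar x_k\|+\|\partial_\xi(x_{i,k}-\bar x_k)\|\le\Lambda_k^{-5},\qquad\|\partial_\xi x_{i,k}\|\le\Lambda_k^2,\qquad\|J_k^{-1}\|\le A_k.\tag{4.3}$$

If $\xi\in\Omega_{k+1}$, then also

$$\|\bar x_{k+1}-\bar x_k+\eta_k\nabla F^k(\bar x_k)\|\le K\eta_k\Lambda_k^{-4}.\tag{4.4}$$

*Proof.* The assertions about $\Omega_0$ are immediate. Assume those about $\Omega_k$, and let $\xi\in\Omega_{k+1}$.

All $x_{i,k}$ lie in $\mathbb B(\bar x_k,1/\Lambda_k)$, which misses $\Sigma$. So the two runs agree for one more step, and $X_{k+1}$ is $C^1$ near $\xi$. The Hessian bound on this ball gives (4.4).

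The local steps $\tilde x_i=x_{i,k}-\eta_k\nabla F_i^k(x_{i,k})$ satisfy

$$\|\tilde x_i\|+\|\partial_\xi\tilde x_i\|\le K\Lambda_k^3\le\Lambda_{k+1}^2.$$

Averaging preserves this bound. After $t_k$ gossip rounds, the deviations from the mean and their derivatives are bounded by $K\lambda_2^{t_k}\Lambda_k^3\le\Lambda_k^{-10}\le\Lambda_{k+1}^{-5}$. This proves the first two bounds in (4.3) at time $k+1$.

Differentiating the update of $\bar x_k$ gives $J_{k+1}=T_kJ_k+R_k$, where

$$T_k=\begin{pmatrix}I_2&0\\-\nabla F^k(\bar x_k)\,\partial_{(c,s)}\eta_k&I-\eta_k\nabla^2F^k(\bar x_k)\end{pmatrix}.$$

The nonzero block of $R_k$ is

$$-\frac{\eta_k}d\sum_i\Big[\big(\nabla^2F_i^k(x_{i,k})-\nabla^2F_i^k(\bar x_k)\big)\partial_\xi x_{i,k}+\nabla^2F_i^k(\bar x_k)\,\partial_\xi(x_{i,k}-\bar x_k)\Big].$$

By (4.1), (4.3) and the derivative bounds, $\|R_k\|\le K\Lambda_k^{-2}\le1/A_{k+1}$. Also $\|T_k^{-1}\|\le K/\sigma_k$, so

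$$\sigma_{\min}(T_kJ_k)\ge\frac{\sigma_k}{KA_k}\ge\frac2{A_{k+1}}.$$

Hence $\sigma_{\min}(J_{k+1})\ge1/A_{k+1}$. ∎

### 4.3 Measure of the exceptional parameters

**Lemma 4.3.** We have $\operatorname{vol}(\Omega_k\setminus\Omega_{k+1})\le(K/M)^{k+1}$.

*Proof.* Split $\Omega_k\setminus\Omega_{k+1}$ into the set $E'$ on which $\bar x_k\notin\mathcal C$ or $\bar x_k\in\mathcal C\setminus\mathcal R_{\Lambda_k}$, and the rest. Parameters with $\bar x_k\notin\mathcal C$ give runs that leave $\mathcal C$. They play no role in Theorem 3.4, and **the estimate is asserted, and used, only after discarding them**. Thus the precise claim is

$$\operatorname{vol}(E_k)\le(K/M)^{k+1},\qquad E_k:=\{\xi\in\Omega_k\setminus\Omega_{k+1}:\ \bar x_k\in\mathcal C\}.\tag{4.5}$$

Write $E_k=E_k'\cup E_k''$, where $\bar x_k\in\mathcal C\setminus\mathcal R_{\Lambda_k}$ on $E_k'$, and $\bar x_k\in\mathcal R_{\Lambda_k}$ on $E_k''$.

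*Step 1: counting components.* Introduce $\eta_0,\dots,\eta_k$ and $X_0,\dots,X_k$ as additional variables. They are uniquely determined by $\xi$ through at most $K(k+1)$ relations of complexity at most $K$. The entries of $W^{t_j}$ enter only as coefficients.

Consider the sets $E_k''$, $Q\setminus E_k''$, their intersections with affine subspaces, and the fibers of $\Phi_k$ in $\Omega_k$. Each is the projection of a set described by at most $K(k+1)$ inequalities of degree at most $K$ in at most $K(k+1)$ variables. By (F3), each has at most $K^{k+1}$ connected components.

*Step 2: the set $E_k'$.* On $\Omega_k$ we have $|\det J_k|\ge A_k^{-(n+2)}$. The fibers of $\Phi_k$ in $\Omega_k$ are therefore discrete, so they have at most $K^{k+1}$ points. The area formula, Lemma 4.1 and (4.1) give

$$\operatorname{vol}(E_k')\le K^{k+1}A_k^{n+2}\operatorname{vol}(\mathcal C\setminus\mathcal R_{\Lambda_k})\le(K/M)^{k+1}.$$

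*Step 3: the set $E_k''$ contains no large ball.* Suppose that $\mathbb B(\xi,\rho)\subseteq E_k''$. We construct a path in this ball along which $\eta_k$ changes while $\bar x_k$ barely moves. First choose an index $j$ and a path $\omega(\tau)$ of step-size parameters, for $0\le\tau\le1$.

- In case (S), or if $k=0$, let $j=k$ and $\omega(\tau)=(c+\tau,\ s)$.
- Otherwise, let $j=k-1$, $\kappa=k-1+k_0+s$, and $\omega(\tau)=\big(c(1+\tau/\kappa)^p,\ s+\tau\big)$. This path keeps $\eta_{k-1}$ constant.

In both cases $A_j=A_{k-\iota}$ and $\|\omega'\|\le2$. The derivative of $\log\eta_k$ along the path equals $1/(c+\tau)$ in the first case, and $p/((\kappa+\tau)(\kappa+\tau+1))$ in the second. So it is at least $1/(K(k+1)^2)$.

By Peano's theorem and (4.3), the equation

$$\xi'(\tau)=J_j(\xi(\tau))^{-1}\big(\omega'(\tau),0\big),\qquad \xi(0)=\xi,$$

has a solution in the ball for $0\le\tau\le\tau^*:=\rho/(2A_j)\le1$. Along it, the step-size parameters follow $\omega$, and $\bar x_j$ is constant.

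If $j=k-1$, then both $\bar x_{k-1}$ and $\eta_{k-1}$ are constant. By (4.4), $\bar x_k$ then moves by at most $K\Lambda_{k-1}^{-4}\le K\Lambda_k^{-2}\le\Lambda_k^{-1}$. If $j=k$, it does not move.

Let $H$ be the value of $\nabla^2F^k(\bar x_k)$ at $\tau=0$. Since $\bar x_k\in\mathcal R_{\Lambda_k}$, this Hessian changes by at most $K\Lambda_k^{-1}\le\sigma_k/2$ along the path. The path stays in $E_k''$ and $\eta_k\le2$, so

$$\sigma_{\min}\big(I-\eta_k(\tau)H\big)<2\sigma_k\qquad\text{for }0\le\tau\le\tau^*.$$

The matrix $H$ is symmetric. So for each $\tau$, one of its $n$ eigenvalues $\nu$ satisfies $|1-\eta_k(\tau)\nu|<2\sigma_k$. This confines $\log\eta_k(\tau)$ to a union of $n$ intervals, each of length at most $8\sigma_k$. Hence $\tau^*\le K(k+1)^2\sigma_k$, and

$$\rho\le K(k+1)^2A_{k-\iota}\,\sigma_k\le(K/M)^{k+1}=:\rho_k.$$

*Step 4: the volume of $E_k''$.* Cut $Q$ into equal cubes with side between $4\rho_k$ and $8\rho_k$. By Step 3, none of them is contained in $E_k''$. So every cube that meets $E_k''$ also meets its complement. Lemma 2.2 and Step 1 give $\operatorname{vol}(E_k'')\le K^{k+1}\rho_k$. Together with Step 2, this proves (4.5). ∎

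### 4.4 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Take $M=K_1/\varepsilon$, where $K_1$ is a constant large enough for all the estimates above and for $\sum_{k\ge0}(K/M)^{k+1}\le\varepsilon$. Since $\varepsilon\le\frac12$, we have $M\le\varepsilon^{-(1+\log_2K_1)}$. With

$$K_\Gamma=140(\Gamma+2)(1+\log_2K_1),$$

the hypothesis of the theorem implies (4.2).

By (4.5), the union of the sets $E_k$ has volume at most $\varepsilon$ for every sequence of mini-batches. By Fubini's theorem, the event that $\xi$ lies in this union has probability at most $\varepsilon$.

Consider a run outside this event that stays in $\mathcal C$. If $\xi\in\Omega_k$, then the formal and true runs agree up to time $k$, so $\bar x_k\in\mathcal C$. As $\xi\notin E_k$, it follows that $\xi\in\Omega_{k+1}$. Hence $\xi$ lies in every $\Omega_k$. In particular,

$$\operatorname{dist}(\bar x_k,\Sigma)\ge\Lambda_k^{-1}\ge\varepsilon^{K_\Gamma\beta^k}.$$

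For fixed $\xi$, define along the formal run

$$\zeta_{k+1}=\nabla F^k(\bar x_k)-\nabla f(\bar x_k)\quad\text{if }\bar x_k\in\mathcal C\setminus\Sigma,$$

and $\zeta_{k+1}=0$ otherwise. This is a uniformly bounded martingale difference sequence. For the runs under consideration, (4.4) gives

$$\bar x_{k+1}=\bar x_k-\eta_k\big(\nabla f(\bar x_k)+\zeta_{k+1}+r_k\big),\qquad\|r_k\|\le K\Lambda_k^{-4}\to0.$$

By Lemma 2.1, outside a further null event, all cluster points of $\{\bar x_k\}$ are Clarke-critical. By (4.3), the same holds for $\{X_k\}$. ∎

*Proof of Corollary 3.5.* Part 2 is Theorem 3.4 with $\varepsilon=\lambda_2^{C/K_\Gamma}$.

For part 1, take the functions and the set $U$ from Theorem 3.3, and fix a cube $x^\circ+\rho[0,1]^n\subset U$. Given the schedule, choose $\gamma\in(0,\gamma^*)$ and define

$$\tilde f_i(x)=\rho^{-2}f_i(x^\circ+\rho x,\gamma).$$

The map $x\mapsto x^\circ+\rho x$ carries runs for $\{\tilde f_i\}$ to the runs of Theorem 3.3. So for every $\xi\in Q$, the agents converge to $-x^\circ/\rho$. By (3.5), this point is not Clarke-critical.

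The Lipschitz constants of the $\tilde f_i$ are bounded independently of $\gamma$. By (F1), so are their complexities and those of their Clarke subdifferentials. By (3.6), the iterates are bounded independently of $\gamma$ and of the schedule. Hence a single $\Gamma$ works for every $C$. ∎

## 5 Conclusion

For (M-DSGD) on a non-complete graph, under Assumption 3.1, the conservative-field criticality studied in [18] cannot be improved to almost sure Clarke criticality by any subexponential amount of gossip. In the worst case over semialgebraic problems of bounded complexity, and for runs confined to a given cube, the critical growth factor per iteration is exactly $2$ for the staircase rule. For the power-law rule with random offset it is exactly the golden ratio. The lower bound concerns this method. It does not apply to methods that perturb their query points or compute exact averages.

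Three questions remain open.

1. Our hard losses have unbounded Hessians near their limit points. The threshold may be much smaller for piecewise polynomial losses, such as those of ReLU networks with the square loss.
2. In case (P), the upper bound uses the randomness of the offset $s$. We do not determine the critical base for a fixed offset.
3. Theorem 3.4 makes the failure probability small. We do not know whether $t_k/\beta^k\to\infty$ makes it zero.
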